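# An exact second-order sum rule for generalized perturbation maps with monotone components

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anh proved an exact sum rule for second-order contingent derivatives under three assumptions: a finite-dimensional range, semi-differentiability of one summand, and a condition on TP-derivatives. Under metric subregularity, only one inclusion was obtained. We prove that this inclusion is an equality for maximal monotone maps on a reflexive Banach space, provided their second-order proto-derivatives exist and are maximal monotone (in finite dimensions, nonempty). None of the three assumptions is needed. The result follows from a sum rule that contains Anh's. It imposes the three assumptions only on the nonmonotone components, while the monotone components satisfy a weak error bound and, in infinite dimensions, a maximality condition. We apply the rule to generalized perturbation maps, and show that subregularity cannot be replaced by a Hölder estimate with any exponent below one.

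**Key words:** second-order contingent derivative, proto-differentiability, metric subregularity, maximal monotone map, generalized perturbation map

## INTRODUCTION

In [1], Anh corrected the hypotheses of the second-order sum rule of Li and Liao [2],

$$D^2(F_1+F_2)(u)=D^2F_1(u)+D^2F_2(u),\tag{1}$$

and used it to differentiate the map $G(x,z)=\{y\in D\mid z\in F(x,y)+K(y)\}$. The first-order theory goes back to [3, 4]. In [1], the inclusion $\supseteq$ comes from semi-differentiability, or from proto-differentiability and metric subregularity. The second criterion also appears in Durea and Strugariu [5, Theorem 3.7]. The inclusion $\subseteq$ requires a finite-dimensional range and a condition on TP-derivatives.

Later exact rules also use a separate hypothesis for each inclusion. The first-order, finite-dimensional rules of Benko [6] and Benko and Mehlitz [7] combine subregularity with inner calmness\*, and take a union over decompositions of the reference value. At second order, Benko, Gfrerer, Ye, Zhang and Zhou [8] treat images of sets with smooth-polyhedral structure, under an assumption that makes the preimage locally unique. For monotone maps, limits of sums have been computed under a priori bounds or interiority-type conditions [9–11].

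We show that, for maximal monotone maps with maximal monotone second-order proto-derivatives, subregularity at a single decomposition gives both inclusions and the proto-differentiability of the sum (Corollary 3.1). The space may be any reflexive Banach space, the decomposition need not be unique, and no interiority is required. Theorems 3.1 and 3.2 treat maps that are monotone only in some components. When there are no such components, they reduce to the exact rules of [1].

Section 2 fixes the notation. Section 3 contains the results, their proofs, and examples concerning the hypotheses.

## PRELIMINARIES

All spaces are real and normed, and products carry the sum norm. Lower and upper limits of sets are Painlevé–Kuratowski limits in the norm topology, and $\operatorname{dist}(\cdot,\emptyset)=+\infty$. For $H:X\to2^Y$, a point $(x,y)\in\operatorname{gr}(H)$ and a direction $(w,r)\in X\times Y$, put

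$$H_t(u):=\frac{2}{t^2}\Big(H\big(x+tw+\tfrac{t^2}{2}u\big)-y-tr\Big),\qquad t>0.$$

**Definition 2.1** (see [1, 2] for (i) and (ii)).

(i) We write $v\in D^2H(x,y,w,r)(u)$ if there are $t_n\to0^+$ and $(u_n,v_n)\to(u,v)$ with $v_n\in H_{t_n}(u_n)$ for large $n$.

(ii) The map $H$ is *second-order proto-differentiable* if, for each such $(u,v)$, the sequence $t_n\to0^+$ can be prescribed arbitrarily. It is *second-order semi-differentiable* if both $t_n\to0^+$ and $u_n\to u$ can be prescribed.

(iii) If $X=P\times E$, we call $H$ *second-order semi-differentiable along $P$* if $t_n$ and the $P$-component of $u_n$ can be prescribed.

Property (iii) is semi-differentiability when $E=\{0\}$ and proto-differentiability when $P=\{0\}$. We omit base points and directions once they are fixed. The set $T^2(D,y,r)$ consists of all $v$ such that $y+t_nr+\frac{t_n^2}{2}v_n\in D$ for some $t_n\to0^+$ and $v_n\to v$.

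**Definition 2.2** ([1]). We write $v\in D^2_{TP}H(u)$ if there are $t_n,h_n>0$ and $(u_n,v_n)\to(u,v)$ such that

$$x_n:=x+t_nw+\tfrac{t_nh_n}{2}u_n\to x,\qquad y+t_nr+\tfrac{t_nh_n}{2}v_n\in H(x_n).$$

**Remark 2.1.** Let $t_n\to0^+$, $s_n\to+\infty$ and $v_n\in H_{t_n}(u_n)$. If $u_n/s_n\to0$, $t_n^2u_n\to0$ and $v_n/s_n\to\nu$, then $\nu\in D^2_{TP}H(0)$. To see this, take $h_n=t_ns_n$.

From now on, $E$ is a reflexive Banach space and $\omega(e,e^*):=\langle e,e^*\rangle$. We identify maps $E\to2^{E^*}$ with their graphs, and $A+B$ always denotes the pointwise sum of maps. A set $A\subseteq E\times E^*$ is *monotone* if $\omega(c-c')\ge0$ for all $c,c'\in A$. It is *maximal monotone* if, in addition, it has no proper monotone extension.

We use two standard facts. A product of two maximal monotone maps is maximal monotone. If $T$ is maximal monotone on a reflexive space and $\phi$ is a continuous convex function with $\phi(h)/\|h\|\to+\infty$ as $\|h\|\to\infty$, then $T+\partial\phi$ is surjective. The latter combines Rockafellar's sum theorem with the surjectivity of coercive maximal monotone maps [12].

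For $\zeta=(e_1,a,e_2,b)\in(E\times E^*)^2$, set

$$a(\zeta):=a,\qquad m(\zeta):=\|e_1-e_2\|,\qquad \pi\zeta:=(e_2,a+b),$$

and let $M(A,B):=\{\zeta\in A\times B\mid m(\zeta)=0\}$. Then $\pi$ is nonexpansive and maps $M(A,B)$ onto $A+B$. A sequence $\zeta_n$ is bounded if and only if $a(\zeta_n)$, $m(\zeta_n)$ and $\pi\zeta_n$ are bounded. If $A,B$ are monotone, adding their monotonicity inequalities gives

$$\big\langle (e_1-e_2)-(e_1'-e_2'),\,a-a'\big\rangle+\omega(\pi\zeta-\pi\zeta')\ge0\qquad(\zeta,\zeta'\in A\times B).\tag{2}$$

## MAIN RESULTS

Let $F_1,F_2:X\to2^Y$ and $y_i\in F_i(x)$. We differentiate $F_i$ at $(x,y_i)$ in a direction $(w,r_i)$, and $F_1+F_2$ at $(x,y_1+y_2)$ in the direction $(w,r_1+r_2)$. Thus $(F_1+F_2)_t=(F_1)_t+(F_2)_t$. The result to be extended is the following.

**Proposition 3.1** (Proposition 3.4 in [1]). *Suppose that $Y$ is finite dimensional, $F_2$ is second-order semi-differentiable, and*

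$$D^2_{TP}F_1(0)\cap\big(-D^2_{TP}F_2(0)\big)=\{0\}.\tag{3}$$

*Then (1) holds for all $u$. If $F_1$ is second-order proto-differentiable, so is $F_1+F_2$.*

**Remark 3.1.** Condition (3) forces the decomposition $y_1+y_2$ to be unique. Indeed, suppose $y_1+\nu\in F_1(x)$ and $y_2-\nu\in F_2(x)$. Taking $t_n\to0^+$, $h_n=2/t_n$, $u_n=-t_nw$ and $v_n=\pm\nu-t_nr_i$ shows that $\nu$ lies in the intersection in (3).

For monotone components we use the following condition instead.

**Definition 3.1.** Let $A_n,B_n\subseteq E\times E^*$ and $M_n:=M(A_n,B_n)$. The sequence $(A_n,B_n)$ satisfies *condition (Q)* if the following hold.

(Q1) There is a bounded sequence $\zeta_n^0\in A_n\times B_n$ with $m(\zeta_n^0)\to0$.

(Q2) For each $\rho>0$ there is $\kappa\ge1$ such that, given $L,\varepsilon>0$, for all large $n$ we have

$$\operatorname{dist}(\zeta,M_n)\le\kappa\,m(\zeta)+\varepsilon$$

whenever $\zeta\in A_n\times B_n$, $\|\pi\zeta\|\le\rho$, $m(\zeta)\le1/\kappa$ and $\kappa\le\|a(\zeta)\|\le L$.

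Condition (Q) passes to subsequences. It requires an error bound only where the two summands are large and nearly cancel, and it does not bound the set of decompositions.

We shall nevertheless produce bounded decompositions from (Q). The first tool regularizes the sum, in the spirit of Brezis, Crandall and Pazy [13], but with an exact penalty in place of the Yosida approximation.

**Lemma 3.1.** *Let $A,B$ be maximal monotone, $\xi\in A\times B$, $c\in E\times E^*$ and $\lambda>0$. Put $d:=\|\pi\xi-c\|$ and $m_0:=m(\xi)$. There is $\zeta\in A\times B$ such that:*

(i) *$\|a(\zeta)-a(\xi)\|\le\lambda+m(\zeta)$, with equality if $m(\zeta)>0$;*

(ii) *$m(\zeta)\le m_0+d^2/(2\lambda)$ and $\|\pi\zeta-c\|\le3d+2\sqrt{(\lambda+m_0)m_0}$;*

(iii) *if $c'\in E\times E^*$, $\varepsilon\ge0$ and $\omega(c'-c)\ge-\varepsilon^2$, then $\|c'-c\|\le4\|c'-\pi\zeta\|+2\varepsilon$.*

*Proof.* Write $c=(e,s)$ and $a^0=a(\xi)$. On $E\times E$, consider $T(e_1,e_2):=A(e_1)\times B(e_2)$ and

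$$\phi(e_1,e_2):=\lambda\|e_1-e_2\|+\tfrac12\|e_1-e_2\|^2+\tfrac12\|e_2-e\|^2.$$

The range of $T+\partial\phi$ contains $(a^0,s-a^0)$. Hence there is $\zeta=(e_1,a,e_2,b)\in A\times B$ with

$$a^0-a\in\partial\big(\lambda\|\cdot\|+\tfrac12\|\cdot\|^2\big)(e_1-e_2),\qquad s-a-b\in\partial\big(\tfrac12\|\cdot\|^2\big)(e_2-e).$$

Put $m:=m(\zeta)$ and $\sigma:=\|e_2-e\|$. The first inclusion gives (i) and $\langle e_1-e_2,a-a^0\rangle=-(\lambda+m)m$. The second gives $\|a+b-s\|=\sigma$ and $\omega(\pi\zeta-c)=-\sigma^2$. Therefore $\|\pi\zeta-c\|=2\sigma$ and, for $h\in E\times E^*$ with $\|h\|=\eta$,

$$\omega(\pi\zeta-c+h)\le-\sigma^2+\sigma\eta+\frac{\eta^2}{4}=\frac{\eta^2}{2}-\Big(\sigma-\frac\eta2\Big)^2.\tag{4}$$

Apply (2) to $\zeta$ and $\xi$. Its first term is at most $-(\lambda+m)(m-m_0)$, and its second is estimated by (4) with $h=c-\pi\xi$. Thus

$$(\lambda+m)(m-m_0)+\Big(\sigma-\frac d2\Big)^2\le\frac{d^2}{2}.$$

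This gives the first estimate in (ii). It also gives the second, since $(\lambda+m)(m_0-m)\le(\lambda+m_0)m_0$.

For (iii), take $h=c'-\pi\zeta$ in (4). We obtain $\sigma\le\eta/2+\eta/\sqrt2+\varepsilon$, so $\|c'-c\|\le2\sigma+\eta\le4\eta+2\varepsilon$. ∎

The next proposition is the main step. Its descent argument is of the Lyusternik–Graves–Ekeland type, and its final passage from bounded decompositions to the limit is classical (compare [9, 13]).

**Proposition 3.2.** *Let $A_n,B_n$ be maximal monotone and satisfy (Q). Put $A:=\liminf A_n$ and $B:=\liminf B_n$. Then:*

(i) *$A+B\subseteq\liminf(A_n+B_n)$;*

(ii) *if $\dim E<\infty$, or if $A$ and $B$ are maximal monotone, then*

$$\limsup(A_n+B_n)\subseteq\limsup A_n+\limsup B_n.$$

*Proof.* Call a bounded sequence $\zeta_n\in M_n$, indexed by an infinite subset of $\mathbb N$, an *exact sequence*. Suppose that $c\in E\times E^*$ satisfies

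$$\liminf\omega(\pi\zeta_n-c)\ge0\quad\text{for every exact sequence }(\zeta_n).\tag{5}$$

We claim that $\pi\zeta_n\to c$ for some exact sequence. Assume the contrary. Take $\zeta_n^0$ from (Q1) and a bound $d_0\ge1$ for $\|\pi\zeta_n^0-c\|$. Let $\kappa$ correspond in (Q2) to $\rho:=\|c\|+3d_0+1$.

*Step 1: a correction procedure.* Let $\xi_n\in A_n\times B_n$ be bounded, possibly indexed by a subsequence. Suppose that $d,\lambda>0$ and

$$m(\xi_n)\to0,\qquad \limsup\|\pi\xi_n-c\|\le d\le d_0,\qquad \frac{d^2}{2\lambda}<\frac1\kappa.$$

Let $\zeta_n$ be given by Lemma 3.1 for $\xi_n,c,\lambda$. This sequence is bounded, $\limsup m(\zeta_n)\le d^2/(2\lambda)$, and $\|\pi\zeta_n\|\le\rho$ for large $n$.

If $m(\zeta_n)=0$ infinitely often, these terms form an exact sequence. Then (5) and Lemma 3.1(iii), with $c'=\pi\zeta_n$, give $\pi\zeta_n\to c$ along it, contrary to our assumption. Hence, for large $n$,

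$$\|a(\zeta_n)-a(\xi_n)\|=\lambda+m(\zeta_n).\tag{6}$$

Suppose in addition that $\|a(\zeta_n)\|\ge\kappa$ for large $n$. Then there is an exact sequence $\zeta_n'$ with

$$\limsup\|\zeta_n'-\zeta_n\|\le\frac{\kappa d^2}{2\lambda},\qquad \limsup\|\pi\zeta_n'-c\|\le\frac{2\kappa d^2}{\lambda}.\tag{7}$$

The first estimate comes from (Q2). The second follows from the first, (5) and Lemma 3.1(iii).

*Step 2: reaching the region where the error bound holds.* Apply Step 1 with $\xi_n=\zeta_n^0$, $d=d_0$ and a large fixed $\lambda$. By (6), $\|a(\zeta_n)\|\ge\lambda-\sup_k\|a(\zeta_k^0)\|$ for large $n$, so (7) is available. If $\lambda$ is large enough, we obtain an exact sequence $\zeta_n^1$ with

$$\limsup\|\pi\zeta_n^1-c\|\le\tau:=\frac1{50\kappa},\qquad \liminf\|a(\zeta_n^1)\|\ge\kappa+1.$$

*Step 3: descent.* Define

$$\psi_n(\zeta):=\|\pi\zeta-c\|+\frac{1}{20\kappa}\|a(\zeta)-a(\zeta_n^1)\|,$$

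and choose $\zeta_n^2\in M_n$ with $\psi_n(\zeta_n^2)\le\inf_{M_n}\psi_n+1/n$. Then $\limsup\psi_n(\zeta_n^2)\le\tau$. Hence $\zeta_n^2$ is an exact sequence and $\limsup\|a(\zeta_n^2)-a(\zeta_n^1)\|\le2/5$. Pass to a subsequence along which $\|\pi\zeta_n^2-c\|\to d\le\tau$. By our assumption, $d>0$.

Apply Step 1 with $\xi_n=\zeta_n^2$ and $\lambda=4\kappa d$, so that $d^2/(2\lambda)=d/(8\kappa)$. By (6),

$$\limsup\|a(\zeta_n)-a(\zeta_n^2)\|\le4\kappa d+\frac d8\le\frac1{10}.$$

Thus $\liminf\|a(\zeta_n)\|\ge\kappa+1/2$, and (7) yields an exact sequence $\zeta_n^3$ with

$$\limsup\|\pi\zeta_n^3-c\|\le\frac d2,\qquad \limsup\|a(\zeta_n^3)-a(\zeta_n^2)\|\le4\kappa d+\frac d4\le5\kappa d.$$

Consequently

$$\limsup\big(\psi_n(\zeta_n^3)-\psi_n(\zeta_n^2)\big)\le-\frac d2+\frac d4<0.$$

This contradicts the choice of $\zeta_n^2$ and proves the claim.

*Step 4: proof of (i).* Let $(e,a)\in A$, $(e,b)\in B$ and $c=(e,a+b)$. Choose $\xi_n\in A_n\times B_n$ converging to $(e,a,e,b)$. For any exact sequence, (2) gives

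$$\omega(\pi\zeta_n-\pi\xi_n)\ge-m(\xi_n)\|a(\zeta_n)-a(\xi_n)\|\to0,$$

so (5) holds. Applying the claim to every subsequence of $(A_n,B_n)$, we get $\operatorname{dist}(c,A_n+B_n)\to0$.

*Step 5: proof of (ii).* Pass to a subsequence along which $c_n\in A_n+B_n$ and $c_n\to c=(e,s)$. Monotonicity of $A_n+B_n$ gives (5). The claim provides an exact sequence $(e_n,a_n,e_n,b_n)$ with $e_n\to e$ and $a_n+b_n\to s$. By reflexivity, we may assume $a_n\rightharpoonup a$, and then $b_n\rightharpoonup s-a$.

If $\dim E<\infty$, these convergences are strong and we are done. Otherwise, let $(e',a')\in A$ be the limit of $(e_n',a_n')\in A_n$. Passing to the limit in $\langle e_n-e_n',a_n-a_n'\rangle\ge0$ gives $\langle e-e',a-a'\rangle\ge0$. By maximality, $(e,a)\in A$. In the same way, $(e,s-a)\in B$. ∎

Now let $P$ be a normed space and $V$ a finite-dimensional space. Any of $P,V,E$ may be $\{0\}$. For $H:P\times E\to2^{V\times E^*}$, define the *slices*

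$$H[\alpha,\beta]:=\{(e,e^*)\mid(\beta,e^*)\in H(\alpha,e)\},\qquad(\alpha,\beta)\in P\times V.$$

Let $H^V(\alpha,e)$ be the projection of $H(\alpha,e)$ onto $V$. We differentiate $H^V$ at the projected point in the projected direction.

**Theorem 3.1.** *Let $X=P\times E$, $Y=V\times E^*$ and $F_1,F_2:X\to2^Y$. Suppose that:*

(H1) *$F_2$ is second-order semi-differentiable along $P$;*

(H2) *$F_1^V$ and $F_2^V$ satisfy (3);*

(H3) *the nonempty slices of $F_1$ and $F_2$ are maximal monotone;*

(H4) *whenever $t_n\to0^+$, $(\alpha_n,\beta_n^1,\beta_n^2)$ converges, and the sets*

$$A_n:=(F_1)_{t_n}[\alpha_n,\beta_n^1],\qquad B_n:=(F_2)_{t_n}[\alpha_n,\beta_n^2]$$

*are nonempty, they satisfy (Q) and, if $\dim E=\infty$, their lower limits are maximal monotone.*

*Then (1) holds for all $u\in X$. If $F_1$ is second-order proto-differentiable, so is $F_1+F_2$.*

For $E=\{0\}$, conditions (H3) and (H4) hold automatically, and the theorem is exactly Proposition 3.1.

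*Proof.* Slices of $(F_i)_t$ are translated and dilated slices of $F_i$, so they are maximal monotone when nonempty. Write $u=(\alpha,e)$.

Let $(\beta^1,a)\in D^2F_1(u)$ and $(\beta^2,b)\in D^2F_2(u)$. Choose $t_n\to0^+$ and

$$(\alpha_n,e_n,\beta_n^1,a_n)\to(\alpha,e,\beta^1,a),\qquad(\beta_n^1,a_n)\in(F_1)_{t_n}(\alpha_n,e_n).$$

By (H1), there are $(e_n',\beta_n^2,b_n)\to(e,\beta^2,b)$ with $(\beta_n^2,b_n)\in(F_2)_{t_n}(\alpha_n,e_n')$. For the corresponding slices, $(e,a)\in\liminf A_n$ and $(e,b)\in\liminf B_n$. Proposition 3.2(i) gives $(e,a+b)\in\liminf(A_n+B_n)$. Since

$$A_n+B_n\subseteq(F_1+F_2)_{t_n}[\alpha_n,\beta_n^1+\beta_n^2],$$

we obtain $(\beta^1+\beta^2,a+b)\in D^2(F_1+F_2)(u)$, realized along the same sequence $t_n$.

Conversely, let $(\beta,s)\in D^2(F_1+F_2)(u)$. There are $t_n\to0^+$, $u_n=(\alpha_n,e_n)\to u$ and

$$(\beta_n^1,a_n)\in(F_1)_{t_n}(u_n),\qquad(\beta_n^2,b_n)\in(F_2)_{t_n}(u_n)$$

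with $\beta_n^1+\beta_n^2\to\beta$ and $a_n+b_n\to s$. We bound the $V$-components as in [1]. If $\|\beta_n^1\|\to\infty$ along a subsequence, we may assume that $\beta_n^1/\|\beta_n^1\|\to\nu\ne0$. Then $\beta_n^2/\|\beta_n^1\|\to-\nu$, and Remark 2.1 contradicts (H2).

Hence we may assume $\beta_n^i\to\beta^i$, with $\beta^1+\beta^2=\beta$. For the corresponding slices, $(e,s)\in\limsup(A_n+B_n)$. By Proposition 3.2(ii), there is $a$ with $(e,a)\in\limsup A_n$ and $(e,s-a)\in\limsup B_n$. Thus $(\beta^1,a)\in D^2F_1(u)$ and $(\beta^2,s-a)\in D^2F_2(u)$, which proves (1).

If $F_1$ is second-order proto-differentiable, the sequence $t_n$ in the first part can be prescribed. Together with (1), this proves the last assertion. ∎

We turn to generalized perturbation maps. Let $X,U$ be normed spaces, $Y=U\times E$, $Z=V\times E^*$ and $D\subseteq Y$. For $f:X\times Y\to Z$, $F:X\times Y\to2^Z$ and $K:D\to2^Z$, the last extended by $\emptyset$ outside $D$, put

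$$G(x,z):=\{y\in D\mid z\in f(x,y)+F(x,y)+K(y)\}.$$

Fix $z=f(x,y)+z_1+z_2$ with $z_1\in K(y)$ and $z_2\in F(x,y)$. Fix directions $(w,r)\in X\times Y$ and $q=q_0+q_1+q_2\in Z$, where $q_0,q_1,q_2$ are the range directions for $f,K,F$, respectively.

**Theorem 3.2.** *Suppose that, for each $(u,v)$, the quotient $f_t(u',v')$ has a limit $D^2f(u,v)$ as $t\to0^+$ and $(u',v')\to(u,v)$. Suppose that $F_1(x',y'):=K(y')$ and $F_2:=F$ satisfy (H1)–(H4) with $P=X\times U$. Then, for all $(u,p)\in X\times Z$,*

$$D^2G(x,z,y,w,q,r)(u,p)=\big\{v\in T^2(D,y,r)\mid p\in D^2f(u,v)+D^2F(u,v)+D^2K(v)\big\}.\tag{8}$$

*If $K$ is second-order proto-differentiable, so is $G$.*

*Proof.* By definition,

$$v'\in G_t(u',p')\iff p'-f_t(u',v')\in(F_1+F_2)_t(u',v').$$

Hence $v\in D^2G(u,p)$ if and only if $p-D^2f(u,v)\in D^2(F_1+F_2)(u,v)$, and the two relations are realized along the same sequences $t_n$. Since $(F_1)_t(u,v)=K_t(v)$, we have $D^2F_1(u,v)=D^2K(v)$, and $F_1$ is second-order proto-differentiable when $K$ is. Finally, $D^2K(v)\ne\emptyset$ implies $v\in T^2(D,y,r)$. Both assertions now follow from Theorem 3.1. ∎

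Taking $E=\{0\}$ and $f=0$ gives Theorem 3.2 in [1]. (Finite dimensionality is stated there for $Y$, but the argument uses it for the space $Z$ in which the sum is formed.) The term $f$ need not be monotone. Any twice Fréchet differentiable $f$ is allowed, with $q_0=f'(x,y)(w,r)$.

When the maps are monotone in the whole state variable, a single standard qualification condition is enough. We write $x=(x_P,x_E)$ and $w=(w_P,w_E)$.

**Corollary 3.1.** *Let $F_1,F_2:P\times E\to2^{E^*}$ be second-order semi-differentiable along $P$. Suppose that $F_i(\alpha,\cdot)$ and $D^2F_i(\alpha,\cdot)$ are maximal monotone for all $\alpha\in P$ and $i=1,2$. Assume one of the following.*

(a) *There is $\mu>0$ such that*

$$\operatorname{dist}\big(\zeta,M(F_1(\alpha,\cdot),F_2(\alpha,\cdot))\big)\le\mu\,m(\zeta)\tag{9}$$

*for all $(\alpha,\zeta)$ near $(x_P,(x_E,y_1,x_E,y_2))$ with $\zeta\in\operatorname{gr}F_1(\alpha,\cdot)\times\operatorname{gr}F_2(\alpha,\cdot)$.*

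(b) *$\dim E<\infty$ and $0\in\operatorname{int}\big(\operatorname{dom}D^2F_1(\alpha,\cdot)-\operatorname{dom}D^2F_2(\alpha,\cdot)\big)$ for all $\alpha$.*

(c) *$\dim E<\infty$ and (3) holds.*

*Then (H1)–(H4) hold. Hence (1) holds and $F_1+F_2$ is second-order proto-differentiable. If $f,F_1,F_2$ are as in Theorem 3.2, with $V=\{0\}$, then (8) holds and $G$ is second-order proto-differentiable.*

*Proof.* Only (H4) needs proof. Let $t_n\to0^+$ and $\alpha_n\to\alpha$. By semi-differentiability along $P$, the slices $A_n,B_n$ converge to the maximal monotone maps $A=D^2F_1(\alpha,\cdot)$ and $B=D^2F_2(\alpha,\cdot)$. It remains to check (Q). Note that (Q1) holds whenever $\operatorname{dom}A\cap\operatorname{dom}B\ne\emptyset$.

(a) The map

$$\zeta\mapsto(x_E,y_1,x_E,y_2)+t_n(w_E,r_1,w_E,r_2)+\tfrac{t_n^2}{2}\zeta$$

carries $A_n\times B_n$ onto the product of the original graphs at the parameter $x_P+t_nw_P+\frac{t_n^2}{2}\alpha_n$. It multiplies both distances and $m$ by $t_n^2/2$. So, on any bounded set, $\operatorname{dist}(\zeta,M_n)\le\mu\,m(\zeta)$ for $\zeta\in A_n\times B_n$ and large $n$. This gives (Q2). Applied to a convergent sequence in $A_n\times B_n$, it also gives (Q1).

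(b) The domains meet, so (Q1) holds. Choose $\delta>0$ and finitely many $\zeta^j\in A\times B$ such that

$$\max_j\langle e_1^j-e_2^j,a\rangle\ge3\delta\|a\|\quad\text{for all }a\in E^*.$$

Take $\zeta_n^j\in A_n\times B_n$ converging to $\zeta^j$. For large $n$, these points satisfy the same inequality with $2\delta$. Let $\zeta\in A_n\times B_n$ have $\|\pi\zeta\|\le\rho$ and $m(\zeta)\le\delta$. Applying (2) to $\zeta$ and a maximizing $\zeta_n^j$ gives $\delta\|a(\zeta)\|\le C$, with $C$ independent of $n$ and $\zeta$. Thus (Q2) holds vacuously for $\kappa>\max\{1,1/\delta,C/\delta\}$.

(c) We show that a failure of (Q) produces $n_k\to\infty$ and $(e_{1,k},a_k,e_{2,k},b_k)\in A_{n_k}\times B_{n_k}$ with

$$s_k:=\|a_k\|\to\infty,\qquad\frac{a_k+b_k}{s_k}\to0,\qquad\frac{e_{i,k}}{s_k}\to0,\qquad t_{n_k}^2e_{i,k}\to0.\tag{10}$$

If (Q2) fails for some $\rho$, take $\kappa=k$ to obtain such points.

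If (Q1) fails, the domains of $A$ and $B$ are disjoint. Fix $\xi\in A\times B$ and apply Lemma 3.1 to $A,B$ with $c=\pi\xi$ and $\lambda=k$. The resulting points satisfy $\|a(\zeta)\|\ge k-\|a(\xi)\|$ and $\|\pi\zeta\|+m(\zeta)=O(\sqrt k)$. Approximating them within distance $1$ in $A_{n_k}\times B_{n_k}$, with $t_{n_k}\le1/k$, gives (10).

By Remark 2.1, any cluster point of $a_k/s_k$ is a unit vector in the intersection in (3), a contradiction. ∎

**Remark 3.2.** (i) The principal case is (a). For $P=\{0\}$, it is exactly the subregularity assumption of [1, Proposition 3.5] and [5, Theorem 3.7], and the differentiability assumption is just proto-differentiability. With zero directions, the corollary also gives an exact first-order rule at one decomposition, with no inner calmness\* hypothesis. Case (b) can also be deduced from [10]. We include it to show that (Q) covers interiority as well.

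(ii) If $\dim E<\infty$, the maps $D^2F_i(\alpha,\cdot)$ are maximal monotone as soon as their graphs are nonempty, because nonempty graphical limits of maximal monotone maps are then maximal monotone [14, Theorem 12.32]. In infinite dimensions, graphical limits can lose maximality [15].

The first example satisfies (a), but neither the hypotheses of Proposition 3.1 nor the interiority condition.

**Example 3.1.** Let $E$ be any Hilbert space of dimension at least two, and $P=\{0\}$. Let $F_1$ be the normal cone map of the closed unit ball and $F_2:=\partial\max\{\|\cdot\|,1\}$. Take

$$\|x\|=1,\quad w\perp x,\quad y_i=\lambda_ix,\quad r_i=\lambda_iw+\gamma_ix,\qquad 0<\lambda_i<1,\ \gamma_i\in\mathbb R.$$

Near $(x,y_i)$, the graph of $F_i$ consists of the points $(e,\lambda e)$ with $\|e\|=1$. Replacing $(e_2,\lambda e_2)$ by $(e_1,\lambda e_1)$ proves (9) with $\mu=2$. Expanding $e$ and $\lambda$ to second order shows that $F_i$ is second-order proto-differentiable, with

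$$D^2F_i(u)=\begin{cases}\lambda_iu+2\gamma_iw+\mathbb Rx,&\langle u,x\rangle=-\|w\|^2,\\ \emptyset,&\text{otherwise.}\end{cases}$$

These maps are maximal monotone, so Corollary 3.1(a) applies.

Neither $F_i$ is second-order semi-differentiable, since at points off the sphere it has no values near $y_i$. Condition (3) fails by Remark 3.1. The difference of the domains of the derivatives is $x^\perp$, which has empty interior.

The linear rate in (9) is sharp.

**Example 3.2.** Fix $0<\theta<1$ and put $s:=2/(1+\theta)>1$. The function

$$\varphi(\xi,\eta):=\tfrac12\big(|\xi|^s-\eta\big)_+^{1+\theta}$$

is convex and continuously differentiable on $\mathbb R^2$, with

$$\nabla\varphi(\xi,\eta)=\tfrac{1+\theta}{2}\big(|\xi|^s-\eta\big)_+^{\theta}\big(s|\xi|^{s-1}\operatorname{sgn}\xi,\,-1\big).$$

Let $F_1=\nabla\varphi$, and let $F_2=N_L$ be the normal cone map of $L=\mathbb R\times\{0\}$. All base points and directions are zero. Given $\zeta\in F_1\times F_2$ near $0$ with $e_1=(\xi,\eta)$, move both $e_1$ and $e_2$ to $(\xi,0)$ and keep $b$. This shows that

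$$\operatorname{dist}(\zeta,M(F_1,F_2))\le C\,m(\zeta)^\theta.$$

With $\tau=t^2/2$, we have $(F_1)_t(u)=\nabla\varphi(\tau u)/\tau$. If $u_2>0$, this vanishes for small $\tau$. For $u_1\in\mathbb R$ and $\gamma\ge0$, take

$$u_2(\tau):=\tau^{s-1}|u_1|^s-\tau^{1/\theta-1}\Big(\frac{2\gamma}{1+\theta}\Big)^{1/\theta}\to0.$$

Then $(F_1)_t(u_1,u_2(\tau))\to(0,-\gamma)$. So the lower limit of the graphs contains the maximal monotone map $N_{\mathbb R\times\mathbb R_+}$. By monotonicity and maximality, the upper limit is contained in it.

Both maps are therefore second-order proto-differentiable, with maximal monotone derivatives $N_{\mathbb R\times\mathbb R_+}$ and $N_L$. However, $\varphi(\xi,0)=\xi^2/2$, so $(F_1+F_2)(\xi,0)=\{\xi\}\times\mathbb R$. At $u=(1,0)$,

$$D^2(F_1+F_2)(u)=\{1\}\times\mathbb R,\qquad D^2F_1(u)+D^2F_2(u)=\{0\}\times\mathbb R.$$

Both inclusions in (1) fail.

**Example 3.3.** Monotonicity cannot be dropped from Corollary 3.1(a), even for one summand. On $\mathbb R$, take $F_1=\partial|\cdot|$ and $F_2=-F_1$, with zero base points and directions. Near the origin both graphs coincide with the vertical axis, so all the other hypotheses hold and the right side of (1) is empty for $u\ne0$. But $0\in(F_1+F_2)(e)$ for every $e$, so the left side always contains $0$.

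## CONCLUSION

We have extended the second-order sum rule and the perturbation formula of [1] to maps with maximal monotone components. On these components, finite dimensionality, semi-differentiability and the TP-condition are replaced by condition (Q), together with maximality of the limits in infinite dimensions. In particular, for maximal monotone maps on a reflexive space with maximal monotone second-order proto-derivatives, metric subregularity alone makes the rule exact, and no Hölder estimate with exponent below one does.
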